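# The number of clusters in Pitman–Yor mixture models when the true number grows as a power law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitman–Yor process (PY) mixture models are used when the number of clusters is expected to grow as a power of the sample size. Their inconsistency for the number of clusters, with or without a prior on the concentration parameter $\alpha$, has however been established for data with finitely many components. In this work, we ask what the posterior does when the true number of clusters really grows like $n^\gamma$. For location kernels that are positive on a bounded interval and zero elsewhere, we find the posterior growth exponent for every $\gamma\in(0,1)$, every fixed discount $\sigma\in(0,1)$, and every prior on $\alpha$ with exponential tails. If the base measure puts any mass outside the support of the true mixing measure, the posterior number of clusters has exact order $(n/\log n)^{\gamma/(2+\gamma)}$, whatever the discount. A prior on $\sigma$ does not change this exponent. If the two supports coincide, the exponent is an explicit function of $(\sigma,\gamma)$, with a phase transition at $\sigma=2\gamma/(1+\gamma^2)$. With a fixed discount, the true exponent is recovered if and only if both the discount and the support are correct.

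## 1. Introduction

A mixture model groups observations by the component that generated them, so a Bayesian mixture yields a posterior distribution for the number of groups in the sample. Under a Dirichlet process (DP) prior, this number grows logarithmically a priori. The Pitman–Yor process (PY, Pitman and Yor, 1997) adds a discount parameter $\sigma$ and makes it grow like $n^\sigma$. Power-law growth is the usual reason for preferring the PY.

The asymptotic theory of the posterior number of clusters mostly assumes a finite true mixture. Miller and Harrison (2013, 2014) proved inconsistency for DP and PY mixtures, and Alamichel et al. (2022) did so for other Gibbs-type priors. Yang et al. (2019) bounded the posterior odds of an additional cluster. For smooth kernels and large enough concentration, Ascolani (2026) showed that the DP posterior has of order $\log n$ clusters, and named PY priors and infinite true mixtures as directions for further work. For kernels with bounded support, Ascolani et al. (2023) showed that a prior on the concentration parameter $\alpha$ can restore consistency of the DP. Lawless et al. (2023) showed that this remedy fails for the PY with fixed discount when there is one true component.

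These results test the PY on data that it was not designed for. Power-law data have been studied when the partition is observed directly. There the posterior of $\sigma$ converges to the true index (Franssen and van der Vaart, 2022), and the base measure plays no role; see also Ascolani et al. (2026) on the joint estimation of $\alpha$ and $\sigma$. In a mixture the partition is latent, and we are not aware of a corresponding result.

We keep the model and the type of kernel of Lawless et al. (2023), and let the true number of clusters grow like $n^\gamma$. We determine the growth exponent of the posterior number of clusters for all $\sigma$ and $\gamma$. Although PY mixtures are known for producing too many clusters, here they can produce too few, by a polynomial factor. This happens even for data generated by a PY mixture with the same discount, as soon as the base measure is slightly too wide.

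## 2. Preliminaries

Let $g$ be a density that is positive on $[0,1]$ and zero elsewhere. For a finite measure $\omega$, write $|\omega|$ for its total mass and $f_\omega(x)=\int g(x-\theta)\,\omega(d\theta)$. The data are generated by

$$X_i\overset{\text{iid}}{\sim}f_0=f_{G_0},\qquad G_0=\sum_{j\ge1}p_j\delta_{\theta_j^\star},\qquad p_j\asymp j^{-1/\gamma},\tag{1}$$

where $\gamma\in(0,1)$ and the locations $\theta_j^\star$ are drawn independently from a density on $I=[0,L]$. Let $K_n^\star$ be the number of components represented in the sample. Its mean is $\sum_j\{1-(1-p_j)^n\}\asymp n^\gamma$ and its variance is at most its mean, so $K_n^\star$ has order $n^\gamma$ (Karlin, 1967).

The ranked weights of a PY process with discount $\gamma$ satisfy $p_j\asymp j^{-1/\gamma}$ almost surely (Pitman, 2006, Section 3.3). By conditioning on the weights, our results therefore apply to data generated by a PY mixture.

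The fitted model is

$$X_i\mid\theta_i\overset{\text{ind}}{\sim}g(\cdot-\theta_i),\qquad\theta_i\mid G\overset{\text{iid}}{\sim}G,\qquad G\mid\alpha,\sigma\sim\mathrm{PY}(\alpha,\sigma,Q_0),\qquad\alpha\sim\pi_1,\tag{2}$$

with $\sigma\in(0,1)$ fixed unless stated otherwise. We write $K_n$ for the number of distinct values among $\theta_1,\dots,\theta_n$.

Let $\mathbb P$ be the joint law of the true locations, the data, and a draw from the posterior. An event has $\mathbb P$-probability tending to one exactly when its posterior probability tends to one in probability. The symbols $O_P$, $o_P$ and $\to_P$ refer to $\mathbb P$. We write $Y_n\asymp_P y_n$ when $Y_n/y_n$ and $y_n/Y_n$ are both $O_P(1)$.

## 3. Theoretical results

The assumptions are listed in Appendix A and hold throughout. The prior $\pi_1$ has an exponential moment, and may be a point mass. The kernel is Lipschitz on $[0,1]$. The densities of $Q_0$ and of the true locations are bounded above and away from zero on $I$.

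The first result covers any base measure that extends beyond $I$, for instance a Gaussian one.

**Theorem 1** *If $Q_0(I)<1$, then for every $\sigma\in(0,1)$,*
$$K_n\asymp_P\Big(\frac n{\log n}\Big)^{\gamma/(2+\gamma)}.$$

When the support is exactly right, the discount matters. Define $\sigma_c=2\gamma/(1+\gamma^2)\in(\gamma,1)$ and

$$\kappa(\sigma,\gamma)=\begin{cases}\sigma+\dfrac{\gamma-\sigma}{2+\gamma},&\sigma\le\sigma_c,\\[2ex]\dfrac{\gamma}{2+\gamma}\Big(1+\dfrac{2(1+\sigma)}{1+\gamma}\Big),&\sigma\ge\sigma_c.\end{cases}$$

Equivalently, $\kappa$ is the smaller of the two expressions.

**Theorem 2** *If $Q_0(I)=1$, then for every $\sigma\in(0,1)$,*
$$\frac{\log K_n}{\log n}\to_P\kappa(\sigma,\gamma).$$
*If moreover $\sigma<\sigma_c$, then $K_n\asymp_P n^{\kappa(\sigma,\gamma)}$.*

Since $\kappa$ is strictly increasing in $\sigma$ and $\kappa(\gamma,\gamma)=\gamma$, we obtain the following.

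**Corollary 3** *Under model (2), $\log K_n/\log K_n^\star\to_P1$ if and only if $Q_0(I)=1$ and $\sigma=\gamma$.*

Learning the discount does not repair a base measure that is too wide.

**Theorem 4** *Let $Q_0(I)<1$, and give $(\alpha,\sigma)$ any prior on $(0,\infty)\times(0,1)$ whose first marginal has an exponential moment. Then $\log K_n/\log n\to_P\gamma/(2+\gamma)$. If the prior of $\sigma$ charges every interval $(0,s)$, then $\sigma\to_P0$.*

We outline the mechanism informally; the proofs are in Appendix B. An atom of weight $p$ creates a jump of order $p$ in the density, and atoms at least as heavy are about $p^\gamma$ apart. The atom is thus visible when $np^{2+\gamma}\gtrsim1$. The data resolve about $k=n^{\gamma/(2+\gamma)}$ atoms, those of weight above $\varepsilon=k^{-1/\gamma}$.

The model has a latent intensity $\lambda\approx K_n$, given which it expects about $\lambda(n\varepsilon)^{-\sigma}$ such atoms. Equating this number to $k$ gives the first branch of $\kappa$. For $\sigma>\sigma_c$, the many small atoms so implied would put too many observations near the ends of the support, and this constraint gives the second branch. When $Q_0(I)<1$, each cluster costs a constant factor in marginal likelihood, because it might have produced data outside the observed range. The posterior then retains only as many clusters, in order of magnitude, as it can resolve.

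## 4. Illustration

Take a uniform kernel, and draw $G_0$ from a PY process with discount $1/2$ and base measure $\mathrm{Unif}(0,1)$. Then $K_n^\star$ has exponent $0.5$, and $\sigma_c=0.8$. The table gives the posterior exponents. They are computed from Theorems 1 and 2, not simulated.

| Fitted base measure | $\sigma=0.25$ | $\sigma=0.5$ | $\sigma=0.8$ | $\sigma=0.95$ |
|---|---|---|---|---|
| $\mathrm{Unif}(0,1)$ | 0.35 | 0.50 | 0.68 | 0.72 |
| $\mathrm{Unif}(0,1.01)$, or Gaussian | 0.20 | 0.20 | 0.20 | 0.20 |

In the second row, a uniform prior on $\sigma$ leaves the exponent at $0.2$, and the posterior of $\sigma$ converges to $0$ rather than $1/2$.

## 5. Discussion

We have found the growth exponent of the posterior number of clusters for PY mixtures with fixed discount on power-law data. A prior on $\alpha$ with exponential tails never changes it, which extends the message of Lawless et al. (2023) to infinitely many components. The support of the base measure does change it. By Theorem 4, a posterior discount near zero need not be evidence against a power law.

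Our results concern one-dimensional kernels with jumps at their endpoints, and smooth kernels should give other exponents. We do not identify limiting constants, and for $\sigma\ge\sigma_c$ we obtain the exponent but not the exact order. The case of a prior on $\sigma$ with $Q_0(I)=1$ is not treated.

## Appendix A. Assumptions

**Assumption 1:** The prior $\pi_1$ on $(0,\infty)$ satisfies $\int e^{c\alpha}\pi_1(d\alpha)<\infty$ for some $c>0$. This follows from the subfactorial moment condition of Ascolani et al. (2023).

**Assumption 2:** The density $g$ is strictly positive and Lipschitz on $[0,1]$, and zero elsewhere.

**Assumption 3:** $Q_0$ has a Lebesgue density, which is bounded above and away from zero on $I$.

**Assumption 4:** The weights are nonrandom, and $cj^{-1/\gamma}\le p_j\le Cj^{-1/\gamma}$ for some $c,C>0$.

**Assumption 5:** The $\theta_j^\star$ are i.i.d. from a density on $I$ that is bounded above and away from zero.

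## Appendix B. Proof of results

Constants $c,C>0$ may change from line to line, $n$ is large, and "w.h.p." means with $\mathbb P$-probability tending to one. Put

$$k=\lceil n^{\gamma/(2+\gamma)}\rceil,\qquad\varepsilon=k^{-1/\gamma},\qquad k_*=(n/\log n)^{\gamma/(2+\gamma)},\qquad\lambda_1=k(n\varepsilon)^\sigma .$$

Then $n\varepsilon^2\asymp k$ and $nk_*^{-2/\gamma}=k_*\log n\le k\log n=o(n^{1/3})$.

The supremum and the total variation of $f_\omega$ are at most $C|\omega|$. If a signed measure $\mu$ has distribution function $\Delta$, integration by parts gives, almost everywhere,

$$f_\mu(x)=g(0)\Delta(x)-g(1)\Delta(x-1)+\int_0^1g'(v)\Delta(x-v)\,dv.\tag{3}$$

### B.1. A Poisson representation and a change of measure

Let $\rho(ds)=\sigma s^{-1-\sigma}ds/\Gamma(1-\sigma)$. Under $\mathsf P_\lambda$, let $\nu=\sum s\,\delta_y$, where the atoms $(s,y)$ form a Poisson process with intensity $\lambda\rho\otimes Q_0$. Each atom emits a Poisson process of observations with intensity $s\,g(\cdot-y)$, and the observations are listed in random order. We have $\mathsf E_\lambda e^{-\int\phi\,d\nu}=\exp(-\lambda\int\phi^\sigma dQ_0)$ for $\phi\ge0$. Multiplying $\nu$ by $u$ multiplies $\lambda$ by $u^\sigma$.

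For a set $S$ and $y>0$, put $\zeta=\lambda Q_0(S)y^{-\sigma}$. Then

$$e^{-C(1+\zeta^{1/(1-\sigma)})}\le\mathsf P_\lambda(\nu(S)\le y)\le e^{-c\zeta^{1/(1-\sigma)}},\qquad\mathsf P_\lambda(\nu(S)\ge y)\le2\zeta.\tag{4}$$

The upper bounds follow from Markov's inequality, applied to $e^{-u\nu(S)}$ with the best $u$ and to $1-e^{-\nu(S)/y}$. For the lower bound, a positive $\sigma$-stable variable $T$ has the law of $m^{-1/\sigma}$ times a sum of $m$ independent copies. Hence $\Pr(T\le m^{1-1/\sigma})\ge\Pr(T\le1)^m$, and we take $m=\lceil\zeta^{1/(1-\sigma)}\rceil$.

The next lemma uses the latent variable device of James et al. (2009).

**Lemma 5** *Model (2), with $G=\nu/|\nu|$, is a marginal of the law*
$$\mathbb M=\pi_1(d\alpha)\,W(\alpha,\lambda)\,d\lambda\;\mathsf P_\lambda(\,\cdot\,,\text{ exactly }n\text{ observations}),\qquad W(\alpha,\lambda)=\frac{n!\,\Gamma(\alpha+1)\,\lambda^{\alpha/\sigma-1}}{\sigma\,\Gamma(n+\alpha)\,\Gamma(\alpha/\sigma+1)}.$$
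*Given $\alpha$ and the data, $|\nu|\sim\mathrm{Gamma}(n+\alpha,1)$. Given $\alpha$, the data and the partition, $\lambda\sim\mathrm{Gamma}(K_n+\alpha/\sigma,1)$. For $\lambda\ge1$,*
$$W\le\frac n\sigma e^\lambda\prod_{j=1}^{n-1}\frac j{j+\alpha},\qquad W\le Cn\exp\{C(\lambda n^{-\sigma})^{1/(1-\sigma)}\}.\tag{5}$$
*For bounded $\alpha$ and $1\le\lambda\le n$, we have $W\ge n^{-C}$.*

**Proof.** Let $\mu\sim\mathsf P_1$ and $T=|\mu|$. The PY law is the law of $\mu/T$ after tilting by $T^{-\alpha}/\mathsf ET^{-\alpha}$, where $\mathsf ET^{-\alpha}=\Gamma(\alpha/\sigma+1)/\Gamma(\alpha+1)$ (Pitman and Yor, 1997, Proposition 14). In the joint law with the sample, insert
$$T^{-n-\alpha}=\Gamma(n+\alpha)^{-1}\int_0^\infty u^{n+\alpha-1}e^{-uT}du,$$
and set $\nu=u\mu$, $\lambda=u^\sigma$. This gives $\mathbb M$ and the law of $|\nu|=uT$. Under $\mathsf P_\lambda$, the density of the data and of a partition with $K$ blocks depends on $\lambda$ through $\lambda^Ke^{-\lambda}$. This gives the law of $\lambda$.

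The first bound in (5) uses $\Gamma(x+1)\ge\lambda^xe^{-\lambda}$. The second uses $\Gamma(n+\alpha)\ge\Gamma(n)(n-1)^\alpha$, the inequality $\mathsf ET^{-\alpha}\ge y^{\alpha/\sigma}\Pr(T\le y^{-1/\sigma})$ at $y=\lambda(n-1)^{-\sigma}$, and (4). The last claim follows from $\prod_{j<n}j/(j+\alpha)\ge(en)^{-\alpha}$. ∎

When $\sigma$ is random, Lemma 5 holds conditionally on $\sigma$.

Let $\tilde f$ be $f_0$ conditioned on $J_0=[n^{-2},L+1-n^{-2}]$. Samples of size $n$ from $\tilde f$ and from $f_0$ are within $C/n$ in total variation, so the same events hold w.h.p. under both. From now on we sample from $\tilde f$. Let $m_n$ be the marginal density of the data in the model, and put
$$R_n=\mathbb E\,\mathrm{KL}(\tilde f^{\otimes n},m_n).$$
Extend $\mathbb M$ by including $G_0$, independent of everything else. The following is a standard information inequality, in the spirit of Barron (1998).

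**Lemma 6** *Suppose that $R_n=O(r_n)$ with $r_n\to\infty$. If $-\log\mathbb M(E_n)/r_n\to\infty$, then $\mathbb P(E_n)\to0$.*

**Proof.** The laws $\mathbb P$ and $\mathbb M$ agree conditionally on $(G_0,X_{1:n})$, so $\mathrm{KL}(\mathbb P,\mathbb M)=R_n$. By data processing, $\mathbb P(E_n)\log(1/\mathbb M(E_n))\le R_n+\log2$. ∎

### B.2. The marginal likelihood

**Lemma 7** *Let $S\subset I$ be an interval of length $\ell$, and let $\varepsilon_S=\ell^{1/\gamma}$. Call a true atom in $S$ large if $p_j>\varepsilon_S$. Let $N$ be the number of large atoms, and $w$ the total weight of the other true atoms in $S$. For each $r>0$, the variables*
$$N^r,\qquad(w/\varepsilon_S)^r,\qquad(\varepsilon_S/w)^r,\qquad\sum_{j\text{ large}}\log(p_j/\varepsilon_S)$$
*have expectations bounded uniformly in $S$. Also, $\mathbb P(G_0(S)>y\varepsilon_S)\le Cy^{-\gamma}$.*

**Proof.** By Assumption 4,
$$cy^{-\gamma}-1\le\#\{j:p_j>y\}\le Cy^{-\gamma},\qquad\sum_{p_j\le y}p_j\le Cy^{1-\gamma}.$$
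Thus $N$ and $w/\varepsilon_S$ are sums of independent $[0,1]$-valued variables with bounded total mean, and all their moments are bounded.

If $w\le y\varepsilon_S$ with $y<1$, then no atom with weight in $(y\varepsilon_S,\varepsilon_S]$ falls in $S$. This has probability at most $C\exp(-cy^{-\gamma})$, which bounds the negative moments. The logarithmic sum has mean at most $C\ell\int_{\varepsilon_S}^\infty y^{-1-\gamma}dy\le C$. For the last claim, use a union bound for the atoms heavier than $y\varepsilon_S$ and Markov's inequality for the rest. ∎

We use a mesh that is finer near the ends of $I$. Let $\beta_0=2/(1+\gamma)$ and $\beta\in[\beta_0,2]$, and let $d\le k$ be an integer tending to infinity. Set
$$x_l=\tfrac L2(l/d)^\beta,\qquad x_{2d-l}=L-x_l\qquad(0\le l\le d).$$
The cell $C_l=(x_{l-1},x_l]$ has length $\ell_l\asymp u_l^{\beta-1}/d$, where $u_l=\min(l,2d+1-l)/d$. Write $\varepsilon_l,N_l,w_l$ for the quantities of Lemma 7 on $C_l$.

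Let $A_l^-$ and $A_l^+$ be the unions of the cells contained in $[x_l-\frac12,x_{l-1}]$ and in $[x_l,x_{l-1}+\frac12]$. Put $b_l=\min\{G_0(A_l^-),G_0(A_l^+)\}$, using $w_1$ and $w_{2d}$ in place of the masses of the empty sets $A_1^-$ and $A_{2d}^+$. The nonempty $A_l^\pm$ are intervals of length at least $cu_l^\beta$. By Lemma 7 and direct summation,

$$\mathbb E\,b_l^{-2}\le Cu_l^{-2\beta/\gamma},\qquad\sum_l\ell_l\varepsilon_l^2u_l^{-\beta/\gamma}\le Cd^{-2/\gamma}\chi,\tag{6}$$

where $\chi=1$ if $\beta>\beta_0$ and $\chi=\log d$ if $\beta=\beta_0$. Indeed, the power of $u_l$ in the sum is $-1+(\beta-\beta_0)(1+1/\gamma)$.

Define $D(\omega)=\int\tilde f\log(\tilde f/f_\omega)+|\omega|-1$.

**Lemma 8** *There is a set $B$ of measures on $I$, depending only on $G_0,n,d,\beta$, with the following properties.*

*(a) $\mathbb E\sup_{\omega\in B}D(\omega)\le C(d^{-2/\gamma}\chi+1/n)$.*

*(b) Let the atoms of $\omega$ form a Poisson process on $(0,\infty)\times I$ with intensity between $\frac\tau2\rho\otimes Q_0$ and $\tau\rho\otimes Q_0$. Put $z_l=\tau\ell_l\varepsilon_l^{-\sigma}$. Then*
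$$\mathbb E[-\log\Pr(\omega\in B)]\le C\sum_l\log^+\frac1{z_l}+C_\sigma\Big(d+\log n+\sum_lz_l^{1/(1-\sigma)}\Big).$$

*Here $C$ does not depend on $\sigma$, and $C_\sigma$ is bounded on compact subsets of $(0,1)$.*

**Proof.** Let $\Delta$ be the distribution function of $\omega-G_0$. Put $t_l=\min(\varepsilon_l,w_l)/8$, $t_{2d+1}=1/n$, and $t_l'=\min(t_l,t_{l+1})$. Let $B$ consist of the measures that, in each cell $C_l$, are made of exactly the following:

1. atoms of total mass at most $t_l$;
2. for each large true atom $j$ of the cell, one atom with mass in $[p_j,p_j+t_l/N_l]$, within distance $\ell_l(\varepsilon_l/p_j)^2$ of $\theta_j^\star$;
3. one further atom, the corrector, whose mass makes $|\Delta(x_l)|\le t_l'$. In the two end cells, it must lie within $n^{-2}$ of the endpoint of $I$.

We have $|\Delta(x_{l-1})|\le t_l$. So, given the other atoms, the mass of the corrector ranges over an interval of length $2t_l'$ inside $[w_l/2,2w_l]$.

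(b) The atoms in items 2 and 3 are exactly those heavier than $t_l$. By the density formula for a Poisson process, the conditional probability of the requirement on $C_l$, given those on the earlier cells, is at least
$$\frac{\Pr(\omega(C_l)\le t_l)}{(N_l+1)!}\;c_\sigma z_l\frac{t_l'}{\varepsilon_l}\Big(\frac{\varepsilon_l}{w_l}\Big)^{1+\sigma}\prod_{j\text{ large}}\Big\{c_\sigma z_l\frac{t_l}{N_l\varepsilon_l}\Big(\frac{\varepsilon_l}{p_j}\Big)^{3+\sigma}\Big\},$$
with an extra factor $n^{-2}$ in the end cells. By (4) and monotonicity in the intensity,
$$-\log\Pr(\omega(C_l)\le t_l)\le C_\sigma\big\{1+z_l^{1/(1-\sigma)}(\varepsilon_l/t_l)^{\sigma/(1-\sigma)}\big\}.$$
Take logarithms and expectations, use Lemma 7 and $\varepsilon_{l+1}\asymp\varepsilon_l$, and sum over $l$.

(a) Let $\omega\in B$. Since $\big||\omega|-1\big|\le1/n$, the inequality $\log v\le v-1$ gives
$$D(\omega)\le\frac Cn+2\int_{J_0}\frac{(f_\omega-f_0)^2}{f_\omega}.$$

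Every cell satisfies $\omega(C_l)\ge G_0(C_l)/2$. Let $y\in C_l$ and $x\in[y,y+1]\cap J_0$. The interval $[x-1,x]$ contains $[y-\frac12,y]$ or $[y,y+\frac12]$. It therefore contains the corresponding set $A_l^\pm$, or the corrector of the end cell when that set is empty. Hence $f_\omega(x)\ge cb_l$. For $y>L$ we have similarly $f_\omega(x)\ge cw_{2d}$, while $\Delta(y)^2\le w_{2d}/n$. By (3),
$$\int_{J_0}\frac{(f_\omega-f_0)^2}{f_\omega}\le\frac Cn+C\sum_l\frac1{b_l}\int_{C_l}\Delta^2.$$

On $C_l$ we have
$$|\Delta(x)|\le Cw_l+\sum_{j\text{ large}}p_j\mathbf 1\{|x-\theta_j^\star|\le\ell_l(\varepsilon_l/p_j)^2\},$$
so $\int_{C_l}\Delta^2\le C\ell_l(w_l+N_l\varepsilon_l)^2$. Conclude with the Cauchy–Schwarz inequality, Lemma 7 and (6). ∎

**Lemma 9** *For any prior on $(\alpha,\sigma)$, $R_n=O(k_*\log n)$. If the prior of $\sigma$ charges every $(0,s)$, then $R_n=o(k_*\log n)$. If $Q_0(I)=1$ and $\sigma<\sigma_c$ is fixed, then $R_n=O(k)$.*

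**Proof.** Define
$$\mathcal L(\nu)=e^{n-|\nu|}\prod_{i=1}^n\frac{f_\nu(X_i)}{n\tilde f(X_i)},\qquad Z(\lambda)=\mathsf E_\lambda\mathcal L(\nu),$$
with the data held fixed in the expectation. By Lemma 5,
$$\frac{m_n}{\tilde f^{\otimes n}}(X_{1:n})=\frac{n^ne^{-n}}{n!}\iint W(\alpha,\lambda)Z(\lambda)\,d\lambda\,\pi_1(d\alpha).$$
We have $\mathcal L(\nu)\ge e^{-\nu(I^c)}\mathcal L(\nu|_I)$, and the mean of $\log\mathcal L(n\omega)$ over the data is $-nD(\omega)$. Restrict the integral to bounded $\alpha$, to $\lambda\in[\Lambda,\Lambda+1]\subset[1,n]$, and to $\nu|_I/n\in B$. Jensen's inequality gives
$$R_n\le O(\log n)+(\Lambda+1)Q_0(I^c)+\sup_{\lambda\in[\Lambda,\Lambda+1]}\mathbb E[-\log\mathsf P_\lambda(\nu|_I/n\in B)]+n\,\mathbb E\sup_BD.$$
Lemma 8 applies with $\tau=\lambda n^{-\sigma}$. If $\sigma$ is random, we also restrict it to an interval $[\sigma',\sigma'']\subset(0,1)$ of positive prior mass; otherwise $\sigma''=\sigma$.

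For the first two claims, take $\beta=2$ and $\Lambda=d=\lceil Ak_*\rceil$ with $A$ fixed. Then $z_l\asymp u_l(n\varepsilon_l)^{-\sigma}$ and $1\le n\varepsilon_l\le n$. Hence
$$\limsup_n\frac{R_n}{k_*\log n}\le C(A\sigma''+A^{-2/\gamma}),$$
where $C$ depends on neither $A$ nor $\sigma''$. This proves the first claim. Letting $\sigma''\to0$ and then $A\to\infty$ proves the second.

For the third, the condition $\sigma<\sigma_c$ is equivalent to $(\beta_0-1)(\sigma-\gamma)<\gamma(1-\sigma)$. Choose $\beta>\beta_0$ satisfying the same inequality, and take $d=k$ and $\Lambda=\lambda_1$. Then $z_l\asymp u_l^{(\beta-1)(1-\sigma/\gamma)}$, and both sums in Lemma 8(b) are $O(k)$. ∎

### B.3. What the posterior resolves

In this subsection the prior on $\sigma$ is arbitrary, and $r_n$ is any sequence with $R_n=O(r_n)$ and $k_*\le r_n\le k\log n$. For $h=h_n\in(0,\frac12)$, let $U_h$ be the uniform law on $[0,h]$, and put
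$$\Phi_G(x)=\int(1-|x-\theta|/h)_+\,G(d\theta).$$

**Lemma 10** *With $J=[-2,L+1]$,*
$$\|(f_G-f_0)*U_h\|_{L^1(J)}+\|\Phi_G-\Phi_{G_0}\|_{L^1(I)}=O_P\Big(\sqrt{(r_n+1/h)/n}\Big).$$

**Proof.** Let $\hat f$ be the empirical measure convolved with $U_h$. For a sample from any density $f$, the variable $\|\hat f-f*U_h\|_{L^1(J)}$ has mean at most $C(nh)^{-1/2}$. By the bounded differences inequality, it exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$ (Devroye, 1991). Apply this with $f=f_0$, and under $\mathbb M$ with $f=f_G$. Lemma 6 then bounds the first term.

Let $\mu=(G-G_0)*U_h$, so that the first term is $\|f_\mu\|_{L^1(J)}$. As $\mu\ge0$ on $(-\infty,0]$, we have $\mu([-2,-1])\le\|f_\mu\|_{L^1(J)}$. Let $\mu'$ be the restriction of $\mu$ to $(-1,\infty)$, with distribution function $\Delta$. It follows that $\|f_{\mu'}\|_{L^1[-1,L+1]}\le2\|f_\mu\|_{L^1(J)}$.

In the norm $\|\phi\|_A=\int_{-1}^{L+1}e^{-Ax}|\phi(x)|\,dx$, equation (3) gives
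$$g(0)\|\Delta\|_A\le\|f_{\mu'}\|_A+\{g(1)e^{-A}+\|g'\|_\infty/A\}\|\Delta\|_A.$$
For $A$ large, this yields $\|\Delta\|_{L^1[-1,L+1]}\le C\|f_\mu\|_{L^1(J)}$. Finally, $\Phi_G(x)-\Phi_{G_0}(x)=\Delta(x+h)-\Delta(x)$ on $I$. ∎

**Lemma 11** *Divide $I$ into $d\to\infty$ equal intervals.*

*(a) If $nd^{-2/\gamma}/(r_n+d)\to\infty$, then w.h.p. at least $cd$ intervals have $G$-mass at least $cd^{-1/\gamma}$, and $K_n\ge cd$.*

*(b) If $A\to\infty$ and $A^2nd^{-2/\gamma}/(r_n+d)\to\infty$, then w.h.p. at least half of the intervals have $G$-mass at most $Ad^{-1/\gamma}$.*

**Proof.** Take $h=L/d$.

(a) The number of intervals hit by $\theta_1^\star,\dots,\theta_d^\star$ has mean at least $cd$ and variance at most $d$. So w.h.p. $\Phi_{G_0}\ge cd^{-1/\gamma}$ on a subset of $I$ of measure at least $c$. By Lemma 10 the same holds for $\Phi_G$, with smaller constants. Outside the two end intervals, $\Phi_G(x)$ is at most the $G$-mass of the interval containing $x$ and its two neighbours. This proves the first assertion.

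Under $\mathbb M$, some interval of mass at least $cd^{-1/\gamma}$ contains no $\theta_i$ with probability at most $d\exp(-cnd^{-1/\gamma})$. Lemma 6 gives the second assertion.

(b) On the middle half of an interval of mass above $Ad^{-1/\gamma}$, we have $\Phi_G>Ad^{-1/\gamma}/4$. By Lemmas 7 and 10, this inequality holds on a subset of $I$ of measure $o_P(1)$. ∎

Take $r_n=k_*\log n$ in (a), and let $k_*/d\to\infty$ arbitrarily slowly. This gives

$$k_*/K_n=O_P(1).\tag{7}$$

In particular $K_n\to_P\infty$. With Assumption 1 and Lemmas 5 and 6, we also obtain, for every admissible $r_n$,

$$\alpha=O_P(r_n),\qquad|\nu|=n+O_P(\sqrt n),\qquad\frac\lambda{K_n+\alpha/\sigma}\to_P1.\tag{8}$$

Thus w.h.p. $\lambda\ge1$ and $n/2\le|\nu|\le2n$.

### B.4. Proof of Theorem 1

The lower bound is (7). Let $\psi(\theta)=\int_0^{L+1}g(x-\theta)\,dx$, so that $\psi<1$ outside $I$.

*Step 1: a crude upper bound.* Under $\mathbb M$, given the partition, the first observations of the clusters are i.i.d. with density $f_{Q_0}$. The probability that $K_n\ge K$ and all data lie in $[0,L+1]$ is therefore at most $(\int\psi\,dQ_0)^K$. Since $\int\psi\,dQ_0<1$, Lemma 6 gives

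$$K_n=O_P(r_n).\tag{9}$$

Take $r_n=k_*\log n$. By (8) and (9), $\lambda\le\sqrt n$ w.h.p. It remains to show that $E_n=\{M_nk_*\le\lambda\le\sqrt n\}$ has vanishing probability for every $M_n\to\infty$.

*Step 2: on $E_n$, most clusters are small and avoid the edges.* Put $a=\gamma/100$ and $J_n=[n^{-a},L+1-n^{-a}]$, and fix $\eta\in(0,\frac13)$. Call an atom of $\nu$ exceptional if its mass exceeds $n^a$, or if it emits an observation in $[0,L+1]\setminus J_n$. Under $\mathsf P_\lambda$, the number of exceptional atoms is Poisson with mean at most
$$\lambda\rho(n^a,\infty)+C\lambda n^{-a}\int_0^{n^a}s\,\rho(ds)\le C\lambda n^{-a\sigma}.$$
It exceeds $\eta\lambda$ with probability at most $(Cn^{-a\sigma}/\eta)^{\eta\lambda}$. Moreover, if $\lambda\le\sqrt n$ and $\alpha\ge\eta\sigma\lambda$, then $\prod_{j<n}j/(j+\alpha)\le n^{-\eta\sigma\lambda/3}$.

By the first bound in (5), the intersection of either event with $E_n$ has $\mathbb M$-probability at most $\exp(-cM_nk_*\log n)$. By Lemma 6 and (8), on $E_n$ there are w.h.p. at least $(1-3\eta)\lambda$ occupied atoms that are not exceptional.

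*Step 3: the gain from adding a small atom.* Let $\mathcal A$ be the set of measures $\nu'$ such that $f_{\nu'}>0$ on $J_n$ and
$$\sum_{i:X_i\in J_n}\frac{g(X_i-y)}{f_{\nu'}(X_i)}\le\psi(y)+n^{-1/4}\qquad\text{for all }y.$$
The sum is a truncated version of the gradient function of Lindsay (1983). We claim that w.h.p. $\nu-s\delta_y\in\mathcal A$ for every atom $(s,y)$ of $\nu$ with $s\le n^a$.

Since $f_G$ and $f_0$ have bounded variation, Lemma 10 with $h=n^{-1/3}$ gives $\|f_G-f_0\|_{L^1(J)}=O_P(n^{-1/3})$.

Next, divide $I$ into equal intervals of length $h\in[n^{-a}/5,n^{-a}/4]$. By Lemma 7 and a union bound, w.h.p. they all have $G_0$-mass at least $h^{2/\gamma}\ge cn^{-1/50}$. For $x\in J_n$, the set $[x-1,x]$ contains three consecutive intervals. If $S$ is the middle one, Lemma 10 gives, uniformly in $x$,
$$G([x-1,x])\ge h^{-1}\int_S\Phi_G\ge G_0(S)/2-O_P(n^{a-1/3}).$$
So $f_G\ge cn^{-1/50}$ on $J_n$ w.h.p.

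By (8), these two estimates on $f_G$ also hold for $f=f_{\nu-s\delta_y}/n$, uniformly over atoms with $s\le n^a$. For any $y'$, the function $\mathbf 1_{J_n}g(\cdot-y')/f$ then has total variation at most $Cn^{1/25}$. The empirical distribution function has uniform error $O_P(n^{-1/2})$. Hence, uniformly,
$$\frac1n\sum_{i:X_i\in J_n}\frac{g(X_i-y')}{f(X_i)}\le\int_{J_n}g(x-y')\frac{f_0(x)}{f(x)}\,dx+O_P(n^{1/25-1/2})\le\psi(y')+O_P(n^{1/50-1/3}).$$
This proves the claim.

*Step 4: counting.* Let $V_n$ be the number of occupied, non-exceptional atoms $(s,y)$ with $\nu-s\delta_y\in\mathcal A$. Given the data and $\lambda$, the law of $\nu$ is proportional to $e^{-|\nu|}\prod_if_\nu(X_i)\,\mathsf P_\lambda(d\nu)$. Each $X_i$ is then allocated independently to $(s,y)$ with probability $s\,g(X_i-y)/f_\nu(X_i)$.

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for $F\ge0$,
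$$\mathsf E_\lambda\sum_{(s,y)}F(s,y,\nu-s\delta_y)=\lambda\iint\mathsf E_\lambda F(s,y,\nu)\,\rho(ds)\,Q_0(dy).$$
Apply it, and sum over the nonempty set of observations allocated to the distinguished atom. This gives
$$\frac{\mathbb E[V_n\mid X_{1:n},\lambda]}\lambda=\iint_{s\le n^a}e^{-s}\,\mathbb E\Big[\mathbf 1_{\mathcal A}(\nu)\Big\{\prod_{i:X_i\in J_n}\Big(1+\frac{s\,g(X_i-y)}{f_\nu(X_i)}\Big)-1\Big\}\,\Big|\,X_{1:n},\lambda\Big]\rho(ds)\,Q_0(dy).$$
By the definition of $\mathcal A$, the right side is at most
$$\iint e^{-s}(e^{s\psi(y)}-1)\,\rho(ds)\,Q_0(dy)+\int_0^{n^a}(e^{sn^{-1/4}}-1)\,\rho(ds)=\bar\psi+o(1),$$
where $\bar\psi=1-\int(1-\psi)^\sigma dQ_0<1$. By Steps 2 and 3,
$$(1-3\eta)\mathbb P(E_n)-o(1)\le\mathbb E[\mathbf 1_{E_n}V_n/\lambda]\le\bar\psi\,\mathbb P(E_n)+o(1).$$
Choosing $3\eta<1-\bar\psi$ gives $\mathbb P(E_n)\to0$. ∎

### B.5. Proof of Theorem 2

Put $\lambda_2=k^{1+2(1+\sigma)/(1+\gamma)}$, so that $n^\kappa\asymp\min(\lambda_1,\lambda_2)$. Since $\kappa>\gamma/(2+\gamma)$, by (8) it suffices to prove both claims for $\lambda$ in place of $K_n$. By Lemma 9 we may always take $r_n=k\log n$, and we may take $r_n=k$ when $\sigma<\sigma_c$.

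*Step 1: upper bounds.* Let $A\to\infty$ with $A\le\log n$ and $A^2k/r_n\to\infty$. By Lemma 11(b) with $d=k$, w.h.p. some union $S$ of $\lceil k/2\rceil$ intervals has $\nu(S)\le2nAk\varepsilon$. By (4), this event has $\mathsf P_\lambda$-probability at most
$$2^k\exp\big[-c\{\lambda(nAk\varepsilon)^{-\sigma}\}^{1/(1-\sigma)}\big]=2^k\exp\big[-ck\{\lambda/(A^\sigma\lambda_1)\}^{1/(1-\sigma)}\big].$$
Since $Ak\varepsilon\to0$, this exponent dominates the one in the second bound of (5). Integrating over $\lambda\ge A^2\lambda_1$ gives an $\mathbb M$-probability at most $e^{-ckA^2}$. By Lemma 6, $\lambda\le\lambda_1\log^2n$ w.h.p., and $\lambda=O_P(\lambda_1)$ if $\sigma<\sigma_c$.

We have $\lambda_1n^{-\sigma}=k^{1-\sigma/\gamma}$ and $1-\sigma/\gamma<1-\sigma$. So (5) also gives

$$\sup_\alpha W(\alpha,\lambda)\le e^{o(k/\log n)}\qquad\text{uniformly for }1\le\lambda\le\lambda_1\log^2n.\tag{10}$$

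Now let $x=k^{-2/(1+\gamma)}$, and let $Y$ be the number of observations in $[0,x]$. By Lemma 7, $\int_0^xf_0\le Cx\,G_0([0,x])=O_P(k/n)$, so $Y\le k\log n$ w.h.p. On the other hand,
$$\mathsf E_\lambda e^{-Y}=\exp\Big[-\lambda\int\Big\{(1-e^{-1})\int_0^xg(v-y)\,dv\Big\}^\sigma Q_0(dy)\Big]\le e^{-c\lambda x^{1+\sigma}}=e^{-ck\lambda/\lambda_2}.$$
Markov's inequality, (10) and Lemma 6 give $\lambda\le\lambda_2\log^2n$ w.h.p.

*Step 2: the sharp lower bound for $\sigma<\sigma_c$.* Let $M\to\infty$ with $M\le\log n$, and take $r_n=k$ and $d=\lceil k/\sqrt{\log M}\rceil$. By Lemma 11(a), w.h.p. at least $cd$ intervals have $\nu$-mass at least $cn\varepsilon$. Under $\mathsf P_\lambda$ with $\lambda\le\lambda_1/M$, the intervals have this property independently, each with probability at most $C\sqrt{\log M}/M$, by (4). With (10), the intersection of this event with $\{1\le\lambda\le\lambda_1/M\}$ has $\mathbb M$-probability at most
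$$e^{o(k)}2^d\big(C\sqrt{\log M}/M\big)^{cd}\le\exp\big(-ck\sqrt{\log M}\big).$$
So $\lambda>\lambda_1/M$ w.h.p.

It remains to prove, for every $\sigma$ and every small fixed $a>0$, that $\lambda>\lambda':=n^{\kappa-a}$ w.h.p. We take $r_n=k\log n$ and meshes with $\beta=\beta_0$. If $k/d$ and $\tau n^\sigma/\lambda'$ are bounded above by powers of $\log n$, then

$$\sum_lz_l^{1/(1-\sigma)}\le kn^{-a/2}.\tag{11}$$

To see this, put $\vartheta=(\beta_0-1)(\sigma-\gamma)/\{\gamma(1-\sigma)\}$. Up to powers of $\log n$, the sum is at most $(\lambda'/\lambda_1)^{1/(1-\sigma)}\sum_lu_l^{-\vartheta}$, and $\sum_lu_l^{-\vartheta}\le C\max(k,k^\vartheta)\log k$. Direct calculation gives $\lambda_2\asymp\lambda_1k^{(1-\vartheta)(1-\sigma)}$, and (11) follows.

Put $s_0=n\varepsilon/\log^2n$, so that $\lambda's_0^{-\sigma}\le kn^{-a/2}$. For a small constant $c_0>0$, let
$$\mathcal G=\{\nu:\ \nu\text{ has at least }c_0k/\log n\text{ atoms heavier than }s_0,\ \text{ and }\log\mathcal L(\nu)\le k\log^6n\}.$$
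Steps 3 to 5 show that $\nu\in\mathcal G$ w.h.p. on the event $\{1\le\lambda\le\lambda'\}$. Their statements are all restricted to this event, on which (10) applies.

*Step 3: many heavy atoms.* We have $\mathsf E_\lambda\exp(\sum_{s\le s_0}s/s_0)\le\exp(C\lambda s_0^{-\sigma})$. By Lemma 6, the atoms of mass at most $s_0$ have total mass at most $s_0k\log^2n=kn\varepsilon$ w.h.p. By Lemma 11(a) with $d=\lfloor k/\log n\rfloor$, at least $ck/\log n$ intervals have $\nu$-mass at least $cn\varepsilon(\log n)^{1/\gamma}$. Since $\gamma<1$, only $o(k/\log n)$ of them can lack an atom heavier than $s_0$.

*Step 4: Hellinger contraction.* Let $H(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$. We show that $H(f_G,f_0)\le\varepsilon\log^2n$ w.h.p. Use the mesh with $d=k$, and put
$$\Psi(\omega)=\sum_l\sum_{y\in C_l}\min\{1,\omega(\{y\})/\varepsilon_l\}.$$
By (11) with $\tau=\lambda n^{-\sigma}$, we have $\mathsf E_\lambda e^{\Psi(\nu/n)}\le\exp(C\sum_lz_l)\le e^{Ck}$. So $\Psi(G)\le2k\log^2n$ w.h.p.

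Take any discrete probability measure $G$ on $I$ with this property. Cut $I$ at the mesh points. Within $C_l$, cut again whenever the mass accumulated since the last cut reaches $\varepsilon_l$. Each further cut accounts for at least $1$ in $\Psi(G)$, so there are at most $3k\log^2n$ cuts.

Divide $(0,L]$ into $n^2$ equal left-open intervals, and mark the first one and those containing a cut. Define the class of $G$ as the set of probability measures on $I$ whose distribution function $F$ has the same values of $\lfloor n^2F\rfloor$ as that of $G$ at the endpoints of the marked intervals. The classes are convex, and there are at most $\exp(Ck\log^3n)$ of them.

If $G'$ is in the class of $G$, their distribution functions differ by at most $2\varepsilon_l$ on the unmarked part of $C_l$. Split this difference into its part on the marked intervals and the two end cells, and the rest. By (3), $f_G-f_{G'}=\phi_1+\phi_2$, where
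$$\|\phi_1\|_1\le C(1/n+\ell_1\varepsilon_1)\le C\varepsilon^2,\qquad\int\frac{\phi_2^2}{f_0}\le C\sum_{1<l<2k}\frac{\ell_l\varepsilon_l^2}{b_l}=O_P(\varepsilon^2\log n).$$
The second bound uses (6), and the inequality $f_0\ge cb_l$ on $[y,y+1]$ for $y\in C_l$ and $1<l<2k$. Hence w.h.p., for all such pairs $G,G'$,
$$\big\|\sqrt{f_G+f_0}-\sqrt{f_{G'}+f_0}\big\|_2^2\le2\|\phi_1\|_1+4\int\frac{\phi_2^2}{f_0}\le\varepsilon^2\log^2n.$$

We also have $\|\sqrt{f+f_0}-\sqrt{2f_0}\|_2\asymp H(f,f_0)$, with universal constants. So if $H(f_G,f_0)>\varepsilon\log^2n$, the densities of the whole class of $G$ lie at distance at least $c\varepsilon\log^2n$ from $f_0$.

By the theorem of Le Cam and Birgé, $f_0$ can be tested against a convex set of densities at Hellinger distance $t$ with both error probabilities at most $e^{-nt^2/2}$ (Ghosal and van der Vaart, 2017, Appendix D). Combining the tests against all the distant classes gives error probabilities at most $\exp(-ck\log^4n)$. The combined test accepts $f_0$ w.h.p. Apply Lemma 6 to the event that it accepts while $G$ lies in a distant class.

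*Step 5: the likelihood is not too large.* Put $\xi=\min\{\log(f_G/f_0),3\log n\}$. W.h.p. $f_0(X_i)\ge n^{-2}$ for all $i$. Since $e^{n-|\nu|}(|\nu|/n)^n\le1$, we then have $\log\mathcal L(\nu)\le\sum_i\xi(X_i)$.

Considering separately $f_G\le4f_0$ and $f_G>4f_0$ gives
$$f_G\xi-f_G+f_0\le C(\log n)\big(\sqrt{f_G}-\sqrt{f_0}\big)^2,\qquad f_G\xi^2\le C(\log n)^2\big(\sqrt{f_G}-\sqrt{f_0}\big)^2.$$
As $e^v\le1+v+v^2$ for $v\le1$, it follows that $\int f_Ge^{\xi/(3\log n)}\le1+CH^2(f_G,f_0)$. Therefore
$$\mathbb M\Big(H(f_G,f_0)\le\varepsilon\log^2n,\ \sum_i\xi(X_i)>k\log^6n\Big)\le\exp\big(Ck\log^4n-\tfrac13k\log^5n\big).$$
By Lemma 6 and Step 4, $\log\mathcal L(\nu)\le k\log^6n$ w.h.p.

*Step 6: a larger intensity is preferred.* Put $\eta=(\log n)^{-8/\gamma}$. For $\lambda\in[1,\lambda']$, let $\nu_1$ and $\nu_2$ be independent, with Poisson atoms of respective intensities
$$\Big(\lambda+\frac{\lambda'\mathbf 1\{s>s_0\}}{2(1-\eta)^\sigma}\Big)\rho\otimes Q_0,\qquad\lambda'\Big(1-\frac{\mathbf 1\{s>(1-\eta)s_0\}}2\Big)\rho\otimes Q_0.$$
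Then $(1-\eta)\nu_1+\nu_2$ has law $\mathsf P_{\lambda'+(1-\eta)^\sigma\lambda}$. Since $\log\mathcal L$ is concave,
$$Z\big(\lambda'+(1-\eta)^\sigma\lambda\big)\ge\mathsf E[\mathcal L(\nu_1)^{1-\eta}]\;\Upsilon,\qquad\Upsilon=\mathsf E[\mathcal L(\nu_2/\eta)^\eta],$$
where $\Upsilon$ does not depend on $\lambda$.

On $\mathcal G$, the law of $\nu_1$ has density at least $(3/2)^{c_0k/\log n}\exp(-C\lambda's_0^{-\sigma})$ with respect to $\mathsf P_\lambda$. Also on $\mathcal G$, $\mathcal L^{-\eta}\ge\exp(-\eta k\log^6n)=e^{-o(k/\log n)}$. Hence
$$\mathsf E[\mathcal L(\nu_1)^{1-\eta}]\ge e^{ck/\log n}\,\mathsf E_\lambda[\mathcal L\,\mathbf 1_{\mathcal G}].$$

To bound $\Upsilon$, apply Lemma 8 to $\omega=\nu_2/(\eta n)$, with $\tau=\lambda'(\eta n)^{-\sigma}$ and $d=\lfloor k/\log^3n\rfloor$. By Jensen's inequality,
$$-\log\Upsilon\le-\log\Pr(\omega\in B)-\eta\,\mathsf E[\log\mathcal L(n\omega)\mid\omega\in B].$$
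For fixed $\omega$, the mean of $\mathcal L(n\omega)$ over the data is at most one. So the negative part of $\log\mathcal L(n\omega)$ has mean at most $nD(\omega)+1$. Using (11) and $\log^+(1/z_l)\le C\log n$, we get
$$\mathbb E(-\log\Upsilon)_+\le C\big(d\log n+kn^{-a/2}+\eta nd^{-2/\gamma}\log n\big)=o(k/\log n).$$

Thus w.h.p., simultaneously for all $\lambda\in[1,\lambda']$,
$$\mathsf E_\lambda[\mathcal L\,\mathbf 1_{\mathcal G}]\le e^{-ck/\log n}\,Z\big(\lambda'+(1-\eta)^\sigma\lambda\big).$$
With $\bar W(\lambda)=\int W(\alpha,\lambda)\,\pi_1(d\alpha)$, the posterior of $(\lambda,\nu)$ is proportional to $\bar W(\lambda)\mathcal L(\nu)\,\mathsf P_\lambda(d\nu)\,d\lambda$. Integrating the last inequality over $\lambda$ gives, w.h.p.,
$$p(1\le\lambda\le\lambda',\ \nu\in\mathcal G\mid X_{1:n})\le2e^{-ck/\log n}\,\frac{\sup_{[1,\lambda']}\bar W}{\inf_{[\lambda',2\lambda']}\bar W}.$$
This tends to zero by (10) and the lower bound in Lemma 5. Together with Steps 3 to 5, it shows that $\lambda>\lambda'$ w.h.p. ∎

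### B.6. Proof of Theorem 4

The bounds (7) and (9) do not require $\sigma$ to be fixed. With $r_n=k_*\log n$, they give the first claim.

Suppose now that the prior of $\sigma$ charges every $(0,s)$. By Lemma 9 we may take $r_n=o(k_*\log n)$. Fix $\sigma_1>0$, and put $r_n'=(r_nk_*\log n)^{1/2}$. By (8) and (9), w.h.p. $1\le\lambda\le r_n'$ on the event $\{\sigma\ge\sigma_1\}$.

Lemma 11(a) now applies with $d=\lceil k_*\rceil$. So w.h.p. at least $cd$ intervals have $\nu$-mass at least $cnd^{-1/\gamma}\ge\sqrt n$. For $\sigma\ge\sigma_1$ and $\lambda\le r_n'$, the last bound in (4) shows that each interval has $\nu$-mass at least $\sqrt n$ with $\mathsf P_\lambda$-probability at most $C\lambda d^{-1}n^{-\sigma_1/2}\le n^{-\sigma_1/3}$, independently of the others.

By the first bound in (5), the event that $\sigma\ge\sigma_1$, that $1\le\lambda\le r_n'$, and that $cd$ intervals are this heavy has $\mathbb M$-probability at most
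$$\frac n{\sigma_1}\,r_n'\,e^{r_n'}\,2^d\,n^{-c\sigma_1d/3}\le e^{-ck_*\log n}.$$
Since $k_*\log n/r_n\to\infty$, Lemma 6 gives $\mathbb P(\sigma\ge\sigma_1)\to0$. ∎
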